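\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}

\begin{document}

\title{Sharp Bounding Sequences for Signal Proportion Estimation Under Arbitrary Covariance Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower confidence bounds for the proportion of signals among $p$ correlated normal variables are calibrated by a bounding sequence for a weighted empirical process. Jeng obtained such sequences on a grid of thresholds, in terms of the mean absolute correlation and powers of $\log p$. We determine their sharp order for the supremum over all thresholds. The relevant quantity is the mean squared correlation $\rho$, which can be as small as the square of the mean absolute correlation. For the weight $\bar\Phi^\theta$, the order is $\rho^{1/2}$ if $\theta<1/2$ and $\rho^{1-\theta}$ if $\theta>1/2$. At $\theta=1/2$ the sequence is $(2+o(1))\{\rho\log\log(1/\rho)\}^{1/2}$, and the constant is best possible. Thus the iterated logarithm bound for independent variables holds for every correlation matrix once the sample size is replaced by $1/\rho$. The proof rests on a Gaussian decoupling inequality whose exponents are row sums of squared correlations. These results enlarge the known region of consistent estimation. They also yield an estimator that attains the minimax threshold for sparse signals at a given $\rho$, and the exact limiting risk at that threshold.
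\end{abstract}

\section{Introduction}

Suppose that an unknown fraction $\pi$ of $p$ correlated test statistics carry a signal. A lower confidence bound for $\pi$ shows how many signals are present, even when they are too weak to be located. \cite{MR06} constructed such bounds for independent statistics. At each threshold, their estimators subtract from the observed number of exceedances an allowance for the noise. The shape of the allowance is called the bounding function, and its size is called the bounding sequence. A smaller bounding sequence allows weaker signals to be counted.

\cite{Jeng21} carried this construction over to normal statistics with an arbitrary correlation matrix $\Sigma$. Her results use the mean absolute correlation (MAC) $\bar\rho_\Sigma=p^{-2}\sum_{i,j}|\Sigma_{ij}|$. For the bounding function $\bar\Phi^\theta$, where $\bar\Phi=1-\Phi$ is the normal tail, her Theorems 2.2 and 2.3 give bounding sequences of order
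\begin{equation}\label{eq:old}
\sqrt{\bar\rho_\Sigma(\log p)^{\theta+1/2}}\quad(0\le\theta\le1/2),
\qquad \sqrt{\log p}\quad(1/2<\theta\le1),
\end{equation}
and derive sufficient conditions for consistency from them. These theorems concern a version of the estimator restricted to integer thresholds. \cite{BJ25} strengthen the signals by removing principal factors. Their analysis also uses integer thresholds and the orders in (\ref{eq:old}).

The obstacle to sharper results is the control of a weighted empirical process at all thresholds at once. At a fixed threshold, Hermite expansions describe the effect of correlation and bring out the role of squared correlations \citep{Efron10,AS15}. For the unweighted process, \cite{Hou19} and \cite{HS23} give uniform bounds under general dependence, and \cite{DR16} prove limit theorems under conditions on $\Sigma$. The weight $\theta=1/2$ corresponds to higher criticism \citep{DJ04}. Its null behavior is classical under independence \citep{Jaeschke79}, and \cite{Qiu25} treats it under restrictions on the dependence. For $\theta=1$, a recent inequality of \cite{Wei26} gives a bound that is free of both $p$ and $\Sigma$.

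In this paper, we prove an iterated logarithm envelope for the two-sided empirical process that holds for every $p$ and every $\Sigma$. It has the same leading constant as under independence, and it depends on $\Sigma$ only through the mean squared correlation (MSC). This improves the theorems of \cite{Jeng21} in three ways. The grid of thresholds and the powers of $\log p$ are removed. MAC is replaced by the smaller MSC, which lowers the boundary of consistent estimation at first order when the two differ by a power of $p$. Finally, the new bounding sequences are matched by lower bounds, and for $\theta<1/2$ their order is correct for each individual $\Sigma$. We also give one bounding function whose estimator is asymptotically minimax at a given MSC level.

Section \ref{sec:theory} states the results. Section \ref{sec:examples} compares them with the earlier conditions for several dependence structures, and Section \ref{sec:discussion} discusses their scope. All proofs are in the Appendix.

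\section{Method and Theory}\label{sec:theory}

We observe
\begin{equation}\label{eq:model}
Z=\mu+W,\qquad W\sim N_p(0,\Sigma),
\end{equation}
where $\Sigma$ is any correlation matrix, possibly singular. Let $I_0=\{j:\mu_j=0\}$ and $I_1=\{j:\mu_j\ne0\}$. The signal proportion is $\pi=\#I_1/p$, and the signal intensity is $A=\min_{j\in I_1}|\mu_j|$. The signals may differ in size and sign. The MSC is
\[
\rho_\Sigma=\frac1{p^2}\sum_{i=1}^p\sum_{j=1}^p\Sigma_{ij}^2,
\qquad\text{so that}\qquad
\max\{1/p,\ \bar\rho_\Sigma^{\,2}\}\le\rho_\Sigma\le\bar\rho_\Sigma .
\]
Limits are taken as $p\to\infty$, and the model parameters may vary with $p$. An estimator $\hat\pi$ is called consistent if $\hat\pi/\pi\to1$ in probability.

\subsection{The estimator family and a null envelope}

For $t\ge0$, put $u(t)=2\bar\Phi(t)$ and
\[
\bar F_p(t)=\frac1p\sum_{j=1}^p1\{|Z_j|>t\},\qquad
\bar W_p(t)=\frac1p\sum_{j=1}^p1\{|W_j|>t\}.
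\]
Given a positive bounding function $\delta$, let
\[
V_{p,\delta}=\sup_{t>0}\frac{|\bar W_p(t)-u(t)|}{\delta(t)}.
\]
Following \cite{MR06} and \cite{Jeng21}, a bounding sequence at level $\alpha\in(0,1)$ assigns to each correlation matrix a number $c_{p,\delta}$ such that
\begin{itemize}
\item[(a)] $p\,c_{p,\delta}\ge p_0\,c_{p_0,\delta}$ whenever $c_{p_0,\delta}$ is assigned to a $p_0\times p_0$ principal submatrix;
\item[(b)] $P(V_{p,\delta}>c_{p,\delta})\le\alpha$.
\end{itemize}
The associated estimator, truncated at zero, is
\begin{equation}\label{eq:est}
\hat\pi_\delta=\sup_{t>0}\frac{[\bar F_p(t)-u(t)-c_{p,\delta}\,\delta(t)]_+}{1-u(t)}.
\end{equation}

Our main result controls the null process at all thresholds. For $0<x\le1$, write $L(x)=\log\log(e^e/x)$. This function is decreasing and is at least one.

\begin{theorem}\label{thm:env}
For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for every $p$ and every correlation matrix $\Sigma$,
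\begin{equation}\label{eq:lil}
E\sup_{t>0}\left[\frac{|\bar W_p(t)-u(t)|}{\sqrt{\rho_\Sigma\,u(t)}}
-(1+\epsilon)\sqrt{2L\big(\max\{u(t),\rho_\Sigma\}\big)}\right]_+\le C_\epsilon .
\end{equation}
Moreover, there is an absolute constant $C$ such that, for every $\tau>0$,
\begin{equation}\label{eq:local}
E\sup_{t\ge\tau}|\bar W_p(t)-u(t)|\le C\min\left\{u(\tau),\sqrt{\rho_\Sigma\,u(\tau)}\right\}.
\end{equation}
\end{theorem}

Under independence $\rho_\Sigma=1/p$, and (\ref{eq:lil}) recovers the size $\sqrt{2\log\log p}$ of higher criticism. In general, $1/\rho_\Sigma$ takes the place of the sample size. No condition is imposed on the eigenvalues of $\Sigma$, on the signs of the correlations, or on their distance from $\pm1$.

A variance bound followed by a union bound, as used for (\ref{eq:old}), costs a power of the number of thresholds. To reach an iterated logarithm we use exponential inequalities. Gaussian decoupling inequalities provide these with exponents given by row sums of absolute correlations, or by a diagonal matrix that dominates $\Sigma$ \citep{KLS82,CDP15}. \cite{HZ26} apply them to empirical Bayes estimation. Such exponents can be far too large for (\ref{eq:lil}). Lemma \ref{lem:dec} shows that row sums of \emph{squared} correlations suffice, after a fixed fraction of the variance of each coordinate is set aside. The part set aside acts smoothly on the counts, and second moments are enough to control it.

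\subsection{Joint effect of MSC dependence and sparsity}

For $\delta=\bar\Phi^\theta$ with a fixed $\theta\in[0,1]$, we write $V_{p,\theta}$, $c_{p,\theta}$ and $\hat\pi_\theta$. Define
\[
\omega_\theta=\begin{cases}
\sqrt{\rho_\Sigma}, & 0\le\theta<1/2,\\
\sqrt{\rho_\Sigma L(\rho_\Sigma)}, & \theta=1/2,\\
\rho_\Sigma^{1-\theta}, & 1/2<\theta\le1.
\end{cases}
\]

\begin{theorem}\label{thm:seq}
Fix $\epsilon>0$. There is a constant $C$, depending only on $\theta$ and $\epsilon$, such that
\begin{equation}\label{eq:c}
c_{p,\theta}=\frac{C}{\alpha}\,\omega_\theta\quad(\theta\ne1/2),\qquad
c_{p,1/2}=(2+\epsilon)\,\omega_{1/2}+\frac C\alpha\sqrt{\rho_\Sigma}
\end{equation}
satisfies (a) and (b) for every $\alpha\in(0,1)$. These sequences are sharp in the following sense, where $k_\alpha>0$ depends only on $\alpha$.
\begin{itemize}
\item[(i)] For every $\Sigma$ and every $\theta$, any number satisfying (b) is at least $k_\alpha\sqrt{\rho_\Sigma}$.
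\item[(ii)] Let $\Sigma$ be block diagonal with $n$ all-ones blocks of equal size, so that $\rho_\Sigma=1/n$. For $\theta>1/2$, any number satisfying (b) is at least $k_\alpha\omega_\theta$. Also, $V_{p,1/2}/\omega_{1/2}\to2$ in probability as $n\to\infty$.
\end{itemize}
\end{theorem}

The upper bound at $\theta=1$ is due to \cite{Wei26} and is included to complete the range. Nothing for $\theta<1$, or in Section \ref{sec:new}, depends on it.

For each $\theta$, the order $\omega_\theta$ is strictly smaller than the order in (\ref{eq:old}), although the supremum now runs over all thresholds. For $1/2<\theta<1$, the earlier sequence diverges and does not involve $\Sigma$. The sharp sequence tends to zero as a power of the MSC.

We next turn to consistency. For $\pi>0$ and $0<\theta\le1$, let
\[
t_\theta=\min\{t\ge0:\ \omega_\theta\,u(t)^\theta\le\pi\},\qquad
t_\theta^-=\min\{t\ge0:\ \sqrt{\rho_\Sigma}\,u(t)^\theta\le\pi\}.
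\]

\begin{theorem}\label{thm:cons}
Assume (\ref{eq:model}) and let $0<\theta\le1$.
\begin{itemize}
\item[(i)] With the sequence (\ref{eq:c}), $P(\hat\pi_\theta\le\pi)\ge1-\alpha$. If $\pi>0$, $A-t_\theta\to\infty$ and $\log(1/\alpha)=O(A)$, then $E(1-\hat\pi_\theta/\pi)_+\to0$. In particular, $\hat\pi_\theta$ is then consistent if $\alpha\to0$.
\item[(ii)] Let $\theta\le1/2$, $0<\pi\ll\sqrt{\rho_\Sigma}$, and $|\mu_j|=A$ for all $j\in I_1$. Use in (\ref{eq:est}) any numbers $c_{p,\theta}$ such that $P(V_{p,\theta}\le\kappa\,c_{p,\theta})\to1$ for some fixed $\kappa\in(0,1)$. If $\hat\pi_\theta$ is consistent, then $A-t_\theta^-\to\infty$.
\end{itemize}
\end{theorem}

Both parts hold along every sequence of correlation matrices. For $\theta<1/2$ we have $t_\theta=t_\theta^-$, so the two conditions coincide. For $\theta=1/2$, inequality (\ref{eq:mills}) gives $0\le t_\theta-t_\theta^-\le\log L(\rho_\Sigma)/t_\theta^-$. This tends to zero whenever $\pi^2\le\rho_\Sigma/\log p$.

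\subsection{A new estimator and its optimality}\label{sec:new}

\cite{Jeng21} adapts to the dependence level by taking the larger of $\hat\pi_{1/2}$ and $\hat\pi_1$. Theorem \ref{thm:env} suggests a single bounding function instead. Let $\rho\in[\rho_\Sigma,1]$ be a known bound on the MSC, and set
\[
\delta_{env}(t)=\min\left\{\sqrt{\rho\,u(t)L(u(t))},\ \ u(t)\log^2\frac{e}{u(t)}\right\}.
\]
Iterated logarithm corrections that vary with the threshold are familiar under independence; see \cite{DW23}. Let $\hat\pi_{env}$ be the estimator (\ref{eq:est}) with $\delta=\delta_{env}$ and $c_{p,\delta}=C_0/\alpha$. For $\pi>0$, define $t_*=t_*(\pi,\rho)\ge0$ by
\begin{equation}\label{eq:tstar}
2\bar\Phi(t_*)=\min\big\{1,\ \max\{\pi,\ \pi^2/\rho\}\big\}.
\end{equation}

\begin{theorem}\label{thm:new}
There are absolute constants $C_0$ and $C$ with the following property. Under (\ref{eq:model}) with $\rho_\Sigma\le\rho\le1$, we have $P(\hat\pi_{env}\le\pi)\ge1-\alpha$. If $\pi>0$, then for every $\tau>t_*$,
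\begin{equation}\label{eq:risk}
E\left(1-\frac{\hat\pi_{env}}\pi\right)_+\le\bar\Phi(A-\tau)+2\bar\Phi(\tau)
+\frac C\alpha(1+\tau)^4e^{-(\tau^2-t_*^2)/4}.
\end{equation}
In particular, $\hat\pi_{env}$ is consistent if $A-t_*\to\infty$, $\alpha\to0$ and $\log(1/\alpha)=O(A)$.
\end{theorem}

The right side of (\ref{eq:tstar}) contains no logarithmic factor, and the estimator uses neither $\pi$ nor $A$. We now show that the threshold $t_*$ is optimal.

Let $\pi_0p$ be a positive integer. Let $\mathcal M(\pi_0,A_0,\rho)$ be the set of pairs $(\mu,\Sigma)$ with $\pi\ge\pi_0$, $A\ge A_0$ and $\rho_\Sigma\le\rho$. Call an estimator $\tilde\pi$ \emph{valid} if $P(\tilde\pi\le\pi)\ge1-\alpha$ for all $\mu\in\mathbb R^p$ and all $\Sigma$ with $\rho_\Sigma\le\rho$. In the next theorem, competing estimators may use the whole matrix $\Sigma$, as well as $\pi_0$ and $A_0$.

\begin{theorem}\label{thm:minimax}
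Let $2/p\le\rho\le1$ and $\pi_0\ll\sqrt\rho$. Write $t_*=t_*(\pi_0,\rho)$ and $\mathcal M=\mathcal M(\pi_0,A_0,\rho)$.
\begin{itemize}
\item[(i)] An estimator that is consistent uniformly over $\mathcal M$ exists if and only if $A_0-t_*\to\infty$.
\item[(ii)] If $A_0-t_*\to x\in\mathbb R$, $\alpha\to0$ and $\log(1/\alpha)=o(t_*)$, then
\[
\inf_{\tilde\pi\ \mathrm{valid}}\ \sup_{\mathcal M}\ E\left(1-\frac{\tilde\pi}\pi\right)_+\longrightarrow\bar\Phi(x),
\]
and $\hat\pi_{env}$ attains this limit.
\end{itemize}
\end{theorem}

At intensity $t_*+x$, therefore, the largest expected fraction of the signals that a lower confidence bound can be guaranteed to count is $\Phi(x)$ in the limit. The same normal profile appears in sparse multiple testing under independence \citep{ACR24}. The least favorable matrix in our proof has only zeros and ones as entries. Hence the theorem also holds with MAC in place of MSC in the definitions of $\mathcal M$ and of validity.

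\underline{Numerical Implementation.}
The constant $C_0$ is not needed when $W$ can be simulated. Let $c$ be the $(1-\alpha)$ quantile of $\sup_t[\bar W_p(t)-u(t)]_+/\delta_{env}(t)$, and report $\sup_t[\bar F_p(t)-u(t)-c\,\delta_{env}(t)]_+$. This is a lower confidence bound because $\bar F_p\le\bar W_p+\pi$. It also satisfies (\ref{eq:risk}), since $c\le C_0/\alpha$ and the proof of (\ref{eq:risk}) discards the denominator in (\ref{eq:est}).

\section{Examples}\label{sec:examples}

Put $\pi=p^{-\gamma}$, $A=\sqrt{2h\log p}$, $\bar\rho_\Sigma=p^{-\nu_1+o(1)}$ and $\rho_\Sigma=p^{-\nu_2+o(1)}$. The sufficient condition of \cite{Jeng21}, in the form given in Proposition 3.1 of \cite{BJ25}, is
\[
h>\min\{\gamma,(2\gamma-\nu_1)_+\}.
\]
Theorem \ref{thm:new} with $\rho=\rho_\Sigma$ requires only
\[
h>\min\{\gamma,(2\gamma-\nu_2)_+\}.
\]
We always have $\nu_2\ge\nu_1$. If $\nu_2>\nu_1$, the new boundary is strictly lower for all $\nu_1/2<\gamma<\nu_2$. This does not conflict with the converse in \cite{BJ25}, which concerns estimators calibrated by (\ref{eq:old}). The following structures illustrate the difference.

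\begin{enumerate}
\item {\bf Autoregressive.} Let $\Sigma_{ij}=a^{|i-j|}$ with $|a|<1$ fixed. Then $\nu_1=\nu_2=1$. The order of $c_{p,1/2}$ drops from $\sqrt{(\log p)/p}$ to $\sqrt{(\log\log p)/p}$.
\item {\bf Long memory.} Let $\Sigma_{ij}=(1+|i-j|)^{-a}$ with $0<a<1/2$. Then $\nu_1=a$ and $\nu_2=2a$.
\item {\bf Weak equal correlation.} Let $\Sigma_{ij}=p^{-1/2}$ for $i\ne j$. Then $\nu_1=1/2$ and $\rho_\Sigma\le2/p$.
\item {\bf Dense correlation without a dominant factor.} Let $O$ be a Hadamard matrix of order $p/2$, scaled to be orthogonal, and let
$\Sigma=\left(\begin{smallmatrix}I&O/2\\O^\top/2&I\end{smallmatrix}\right)$.
The eigenvalues are $1/2$ and $3/2$. Here $\nu_1=1/2$ and $\rho_\Sigma=5/(4p)$.
\end{enumerate}

In the last two examples, take $\pi=p^{-1/2}$. The earlier condition requires $A$ to be about $\sqrt{\log p}$ or larger. In (\ref{eq:tstar}), $t_*$ is bounded, so it is enough that $A\to\infty$ at any rate.

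\section{Conclusion and Discussion}\label{sec:discussion}

Two-sided exceedance counts of an arbitrarily correlated normal vector obey the iterated logarithm envelope of an independent sample of size $1/\rho_\Sigma$. This gives sharp bounding sequences for all weights $\bar\Phi^\theta$ and identifies the minimax threshold for sparse signals at a given MSC level.

The lower bounds have different scopes. For $\theta<1/2$, Theorem \ref{thm:seq} is sharp in order for each $\Sigma$. For $\theta\ge1/2$, and in Theorem \ref{thm:minimax}, sharpness refers to the worst matrix at a given MSC level. A particular known $\Sigma$ may allow more, for instance through factor adjustment. With known factors, the adjusted statistics of \cite{BJ25} again follow (\ref{eq:model}), so our results apply to them with the MSC of the residuals. We make no claim of necessity when $\pi$ is of order $\sqrt{\rho_\Sigma}$ or larger. The constants in the lower order terms have not been optimized, and we have not studied finite-sample performance by simulation.

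It matters that the counts are two-sided. The one-sided exceedance fraction at $t$ has variance at least $\phi(t)^2p^{-2}\sum_{i,j}\Sigma_{ij}$, which equals $\phi(t)^2\bar\rho_\Sigma$ for nonnegative correlations. Counting both tails can thus reduce the noise by a power of $p$, even when all signals are positive.

\appendix
\section*{Appendix}
\setcounter{section}{1}

Below, $C$ is a finite constant that may change from line to line and never depends on $p$, $\Sigma$, $\mu$ or $\alpha$. The variables $U_j=2\bar\Phi(|W_j|)$ are uniform on $(0,1)$. For $J\subset\{1,\dots,p\}$ and an interval $I\subset[0,1]$ of length $|I|$, put
\[
S_J(I)=\sum_{j\in J}\big(1\{U_j\in I\}-|I|\big),\qquad S_J(v)=S_J([0,v)).
\]
We omit $J$ when it is the full index set. Thus $\bar W_p(t)-u(t)=S(u(t))/p$. Since the counts increase with $v$,
\begin{equation}\label{eq:trivial}
E\sup_{v\le u}|S_J(v)|\le2u\,\#J .
\end{equation}
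Since $e^{t^2/2}\bar\Phi(t)$ decreases on $[0,\infty)$,
\begin{equation}\label{eq:mills}
u(t')\le u(t)\,e^{-(t'^2-t^2)/2},\qquad 0\le t\le t'.
\end{equation}

\subsection{Proof of Theorem \ref{thm:env}}

For $r\in(0,1)$, define
\[
d_j=\frac1{r^2}\sum_{i=1}^p\Sigma_{ij}^2,\qquad
\sigma_J^2=\sum_{j\in J}d_j,\qquad
\sigma^2=\sum_{j=1}^pd_j=\frac{p^2\rho_\Sigma}{r^2},\qquad
\beta=\frac{1-r}{1+r}.
\]
We use three lemmas, proved in the following subsections. The first is the decoupling inequality.

\begin{lemma}\label{lem:dec}
There is a centered jointly Gaussian pair of $p$-vectors $(W,Y)$, with $W\sim N_p(0,\Sigma)$, such that:
\begin{itemize}
\item[(i)] for each $j$, $\Var(Y_j)=r$ and $W_j-Y_j$ is independent of $Y_j$;
\item[(ii)] $\sum_{i,j}\Cov(Y_i,Y_j)^2\le2\sum_{i,j}\Sigma_{ij}^2$;
\item[(iii)] for all positive Borel functions $f_1,\dots,f_p$ that are bounded and bounded away from zero,
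\[
E\prod_{j=1}^p\left(\frac{f_j(W_j)}{E[f_j(W_j)\mid Y_j]}\right)^{1/d_j}\le1 .
\]
\end{itemize}
\end{lemma}

The theorem concerns only the law of $W$, so we work on the probability space of this lemma. The second lemma treats one interval, and the third treats a continuum of intervals.

\begin{lemma}\label{lem:one}
Let $\lambda>0$, $0<\eta\le1$ and $x\ge2$. Suppose that $\lambda d_j\le\eta$ for all $j\in J$. For each interval $I\subset[0,1]$ there are random variables $\xi,\zeta\ge0$ such that
\[
|S_J(I)|\le\frac{1+\eta}2\,\lambda\sigma^2|I|+\frac{x+\xi}\lambda+\zeta,
\]
\[
E\xi\le4\min\{1,\lambda^2\sigma_J^2|I|\}\,e^{-x},\qquad E\zeta^2\le16\sigma^2|I|^{1+\beta}.
\]
\end{lemma}

\begin{lemma}\label{lem:chain}
Let $\lambda>0$ and $x\ge0$. Suppose that $\lambda d_j\le1$ for all $j\in J$. For $0\le a<b\le1$ and $\ell=b-a$, there is a random variable $\Delta\ge0$ such that
\[
\sup_{a\le v\le b}|S_J([a,v))|\le16\left(\lambda\sigma^2\ell+\frac{x+1}\lambda\right)+\Delta,
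\]
\[
E\Delta\le\frac4\lambda\min\{1,\lambda^2\sigma_J^2\ell\}\,e^{-x}+C_r\,\sigma\ell^{(1+\beta)/2},
\]
where $C_r$ depends only on $r$.
\end{lemma}

We first prove (\ref{eq:local}). Take $r=1/2$, $u=u(\tau)$ and $J=\{j:d_j\le\sigma\sqrt u\}$. Lemma \ref{lem:chain} on $[0,u]$, with $\lambda=1/(\sigma\sqrt u)$ and $x=0$, gives $E\sup_{v\le u}|S_J(v)|\le C\sigma\sqrt u$. At most $\sigma/\sqrt u$ indices lie outside $J$. By (\ref{eq:trivial}), they contribute at most $2\sigma\sqrt u$. Since $\sigma=2p\sqrt{\rho_\Sigma}$, this proves the square root bound. The other bound is (\ref{eq:trivial}).

We now prove (\ref{eq:lil}). Choose $\eta\in(0,1/2)$ with $(1+65\eta)/(1-\eta)\le1+\epsilon$, and take $r=1-\eta$. In the rest of this proof, $C$ may depend on $\eta$. For $m\ge1$, put
\[
u_m=(1+\eta^2)^{-m},\qquad s_m=\sigma\sqrt{u_m},\qquad L_m=\log(m+2),\qquad y_{jm}=d_j/s_m,
\]
and let $u_0=1$. For fixed $j$, the numbers $y_{jm}$ form a geometric sequence with ratio $(1+\eta^2)^{1/2}$. Hence
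\begin{equation}\label{eq:geo}
\sum_{m:\,y_{jm}\le1}y_{jm}+\sum_{m:\,y_{jm}>1}y_{jm}^{-1}\le C .
\end{equation}
For each $m$, split the indices into three sets:
\[
J_m^1=\Big\{j:y_{jm}\le\frac\eta{\sqrt{2L_m}}\Big\},\quad
J_m^2=\Big\{j:\frac\eta{\sqrt{2L_m}}<y_{jm}\le1\Big\},\quad
J_m^3=\{j:y_{jm}>1\}.
\]
Let $D_m^i=s_m^{-1}\sup_{u_m\le u\le u_{m-1}}|S_{J_m^i}(u)|$. We bound these three quantities in turn.

\medskip\noindent\emph{Small row sums.}
Let $\lambda=\sqrt{2L_m}/s_m$, so that $\lambda d_j\le\eta$ on $J_m^1$. Apply Lemma \ref{lem:one} to $[0,u_m)$ with $x=(1+\eta)L_m+2$. It bounds $|S_{J_m^1}(u_m)|/s_m$ by $(1+\eta)\sqrt{2L_m}+2$ plus a nonnegative variable with mean at most $4(m+2)^{-1-\eta}+4u_m^{\beta/2}$.

Next apply Lemma \ref{lem:chain} to $[u_m,u_{m-1}]$, whose length is $\eta^2u_m$. Use $\lambda/\eta$ in place of $\lambda$, and $x=2L_m$. After division by $s_m$, the deterministic term is
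\[
16\eta\left(\sqrt{2L_m}+\frac{2L_m+1}{\sqrt{2L_m}}\right)\le48\eta\sqrt{2L_m},
\]
and the remainder has mean at most $4(m+2)^{-2}+Cu_m^{\beta/2}$. Thus there are $R_m^1\ge0$ with
\[
D_m^1\le(1+49\eta)\sqrt{2L_m}+2+R_m^1,\qquad\sum_mER_m^1\le C .
\]

\medskip\noindent\emph{Intermediate row sums.}
Apply Lemma \ref{lem:chain} to $J_m^2$ and $[0,u_{m-1}]$, with $\lambda=1/s_m$ and $x=\eta\sqrt{2L_m}$. Since $u_{m-1}\le2u_m$, there are $R_m^2\ge0$ with
\[
D_m^2\le16\eta\sqrt{2L_m}+48+R_m^2,\qquad
ER_m^2\le8e^{-x}\sum_{j\in J_m^2}\frac{d_j}{\sigma^2}+Cu_m^{\beta/2}.
\]
For $j\in J_m^2$ we have $e^{-x}\le1/x\le y_{jm}/\eta^2$. Sum first over $m$, using (\ref{eq:geo}), and then over $j$, using $\sum_jd_j=\sigma^2$. This gives $\sum_mER_m^2\le C$.

\medskip\noindent\emph{Large row sums.}
By (\ref{eq:trivial}),
\[
ED_m^3\le\frac{4u_m\,\#J_m^3}{s_m}=4\sum_{j\in J_m^3}\frac{d_j}{\sigma^2}\,y_{jm}^{-1}.
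\]
So (\ref{eq:geo}) gives $\sum_mED_m^3\le C$.

\medskip
Put $R=50+\sum_m(R_m^1+R_m^2+D_m^3)$. Then $ER\le C$. For every $m$ and every $u\in[u_m,u_{m-1}]$, we have $p\sqrt{\rho_\Sigma u}\ge rs_m$, and therefore
\[
\frac{|S(u)|}{p\sqrt{\rho_\Sigma u}}\le\frac{(1+65\eta)\sqrt{2L_m}+R}{1-\eta}.
\]
For such $u$, also $m\le1+\log(1/u)/\log(1+\eta^2)$, so $L_m\le L(u)+C$. This proves (\ref{eq:lil}) over the range $u(t)\ge\rho_\Sigma$. On the remaining range, (\ref{eq:trivial}) gives
\[
E\sup_{u\le\rho_\Sigma}\frac{|S(u)|}{p\sqrt{\rho_\Sigma u}}
\le\sum_{k\ge0}\frac{2\rho_\Sigma2^{-k}}{\rho_\Sigma2^{-(k+1)/2}}\le10 .
\]
This completes the proof.

\subsection{Proof of Lemma \ref{lem:dec}}

The use of It\^o's formula follows the stochastic proofs of hypercontractivity and of the Brascamp--Lieb inequality \citep{Neveu76,Lehec14}. As in principal factor approximation \citep{FHG12}, the large eigenvalues are treated first. Here they are revealed continuously, and each coordinate has its own cutoff.

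Let $T$ be the largest eigenvalue of $\Sigma$. For $0\le s\le T$, let $\Pi_s$ be the orthogonal projection onto the span of the eigenvectors with eigenvalue greater than $T-s$. These projections increase with $s$. Let $B$ be a standard Brownian motion in $\mathbb R^p$, and set
\[
X(s)=\int_0^s\Pi_v\,dB_v,\qquad
\Gamma(s)=\Cov(X(s))=\int_0^s\Pi_v\,dv=(\Sigma-(T-s)I)_+ .
\]
The positive part is applied to the eigenvalues. In particular, $\Gamma(T)=\Sigma$ and $\Pi_s\Gamma(s)=\Gamma(s)$. The matrix $\Sigma^2-\Gamma(s)^2$ is positive semidefinite, because the two matrices have the same eigenvectors. Its diagonal entries show that
\begin{equation}\label{eq:row}
\sum_i\Gamma_{ij}(s)^2\le\sum_i\Sigma_{ij}^2=r^2d_j .
\end{equation}

The function $\Gamma_{jj}$ is continuous and runs from $0$ to $1$. Choose $\tau_j$ with $\Gamma_{jj}(\tau_j)=r$, and define
\[
W=X(T),\qquad Y_j=X_j(\tau_j).
\]
Claim (i) holds because $X$ has independent increments. Next, $\Cov(Y_i,Y_j)=\Gamma_{ij}(\min\{\tau_i,\tau_j\})$. Its square is at most $\Gamma_{ij}(\tau_i)^2+\Gamma_{ij}(\tau_j)^2$, so (\ref{eq:row}) gives (ii).

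Let $e_j$ be the $j$th coordinate vector. By the Cauchy--Schwarz inequality and (\ref{eq:row}),
\[
r^2=\langle\Pi_{\tau_j}e_j,\Gamma(\tau_j)e_j\rangle^2\le(\Pi_{\tau_j})_{jj}\,r^2d_j .
\]
Since the projections increase,
\begin{equation}\label{eq:key}
d_j(\Pi_s)_{jj}\ge1\qquad\text{for all }s\ge\tau_j .
\end{equation}

To prove (iii), suppose first that the $f_j$ are also smooth with bounded derivatives. Let $g_j(v,z)=Ef_j(z+\sqrt vN)$, where $N$ is standard normal, and put
\[
M_j(s)=g_j(1-\Gamma_{jj}(s),X_j(s)).
\]
Then $M_j(T)=f_j(W_j)$ and $M_j(\tau_j)=E[f_j(W_j)\mid Y_j]$. The quadratic variation of $X_j$ is $\Gamma_{jj}$. By the heat equation and It\^o's formula, $dM_j=M_jb_j\,dX_j$ for a bounded adapted process $b_j$. Hence
\[
d\log M_j=b_j\,dX_j-\tfrac12b_j^2(\Pi_s)_{jj}\,ds .
\]
Let $a(s)$ be the vector with entries $a_j(s)=d_j^{-1}b_j(s)1\{s\ge\tau_j\}$. Then
\begin{align*}
\sum_j\frac1{d_j}\log\frac{M_j(T)}{M_j(\tau_j)}
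&=\int_0^T\langle\Pi_sa,dB_s\rangle-\frac12\int_0^T\sum_jd_j(\Pi_s)_{jj}\,a_j^2\,ds\\
&\le\int_0^T\langle\Pi_sa,dB_s\rangle-\frac12\int_0^T\|\Pi_sa\|^2\,ds .
\end{align*}
The inequality uses (\ref{eq:key}) and $\|a\|\ge\|\Pi_sa\|$. The exponential of the last line has mean one, since $a$ is bounded. This proves (iii) for smooth functions.

In general, approximate each $f_j$ in $L^1$ of the standard normal law by smooth functions with bounded derivatives and the same upper and lower bounds. The numerators and denominators in (iii) converge in probability, and bounded convergence finishes the proof.

\subsection{Proof of Lemma \ref{lem:one}}

For the moment, let $\lambda$ have either sign, with $|\lambda|d_j\le\eta$ on $J$. Put $G_j=P(U_j\in I\mid Y_j)$ and $w_j=(e^{\lambda d_j}-1)/d_j$. Then $\lambda S_J(I)=Q+m+R$, where
\[
Q=\sum_{j\in J}\big(\lambda1\{U_j\in I\}-w_jG_j\big),\quad
m=|I|\sum_{j\in J}(w_j-\lambda),\quad
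R=\sum_{j\in J}w_j(G_j-|I|).
\]
For $|y|\le1$, we have $0\le e^y-1-y\le(1+|y|)y^2/2$ and $|e^y-1|\le2|y|$. Therefore
\begin{equation}\label{eq:m}
0\le m\le\frac{1+\eta}2\lambda^2\sigma_J^2|I|,\qquad|w_j|\le2|\lambda| .
\end{equation}

Apply Lemma \ref{lem:dec}(iii) with $f_j(W_j)=\exp(\lambda d_j1\{U_j\in I\})$ for $j\in J$, and $f_j=1$ otherwise. For $j\in J$,
\[
E[f_j(W_j)\mid Y_j]=1+d_jw_jG_j\le e^{d_jw_jG_j}.
\]
It follows that $Ee^Q\le1$, and hence $E(Q-x)_+\le e^{-x}$.

Also $EQ=-m$. So the nonnegative function $\psi(z)=e^z-1-z$ satisfies $E\psi(Q)\le m$. For $z\ge2$ we have $\psi(z)\ge e^z/2$. As $x\ge2$, this gives $(z-x)_+\le2e^{-x}\psi(z)$ for all real $z$. Combining the two bounds with (\ref{eq:m}),
\begin{equation}\label{eq:Q}
E(Q-x)_+\le2\min\{1,\lambda^2\sigma_J^2|I|\}\,e^{-x}.
\end{equation}

It remains to bound $R$. The function $g(z)=1\{2\bar\Phi(|z|)\in I\}$ is even. Its expansion in the orthonormal Hermite polynomials $h_k$ therefore has no linear term:
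\[
g=|I|+\sum_{k\ge2}a_kh_k .
\]
By Lemma \ref{lem:dec}(i) and Mehler's formula, $G_j=|I|+\sum_{k\ge2}a_kr^{k/2}h_k(Y_j/\sqrt r)$.

The hypercontractive inequality \citep{Nelson73} states that $\sum_kr^k\langle f,h_k\rangle^2\le\|f\|_{1+r}^2$ for $f\in L^2$ of the standard normal law. For $f=g$, the right side is $|I|^{2/(1+r)}=|I|^{1+\beta}$. Let $\kappa_{ij}=\Cov(Y_i,Y_j)/r\in[-1,1]$. Then
\[
|\Cov(G_i,G_j)|=\Big|\sum_{k\ge2}a_k^2r^k\kappa_{ij}^k\Big|\le\kappa_{ij}^2|I|^{1+\beta}.
\]
Lemma \ref{lem:dec}(ii) gives $\sum_{i,j}\kappa_{ij}^2\le2\sigma^2$. Hence
\begin{equation}\label{eq:R}
ER^2\le8\lambda^2\sigma^2|I|^{1+\beta}.
\end{equation}

Finally, take $\lambda>0$, and let $Q_\pm$ and $R_\pm$ correspond to $\pm\lambda$. By (\ref{eq:m})--(\ref{eq:R}), the lemma holds with
\[
\xi=(Q_+-x)_++(Q_--x)_+,\qquad \zeta=\max\{|R_+|,|R_-|\}/\lambda .
\]

\subsection{Proof of Lemma \ref{lem:chain}}

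We use chaining with truncation, in the manner of \cite{Ossiander87}. Each index leaves the chain at a level determined by $d_j$.

For $k\ge0$, let $\lambda_k=2^{k/2}\lambda$ and $J_k=\{j\in J:\lambda_kd_j\le1\}$. Then $J_0=J$. Let $k_j$ be the largest $k$ with $j\in J_k$. Since $\lambda_{k_j+1}d_j>1$,
\begin{equation}\label{eq:kj}
2^{-k_j}\le2\lambda^2d_j^2\le2\lambda d_j .
\end{equation}
Let $\mathcal D_k$ be the partition of $[a,b)$ into $2^k$ half-open intervals of equal length. For $v\in[a,b]$, let $v_k^-$ and $v_k^+$ be the endpoints of the member of $\mathcal D_k$ that contains $v$. Use the last member if $v=b$.

Put $g_j(v)=1\{U_j\in[a,v)\}-(v-a)$. Monotonicity of the indicator gives
\[
g_j(v_{k_j}^-)-\ell2^{-k_j}\le g_j(v)\le g_j(v_{k_j}^+)+\ell2^{-k_j}.
\]
For either choice of sign,
\[
\sum_{j\in J}g_j(v_{k_j}^\pm)=\sum_{j\in J_0}g_j(v_0^\pm)+\sum_{k\ge1}\sum_{j\in J_k}\big(g_j(v_k^\pm)-g_j(v_{k-1}^\pm)\big).
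\]
For each $k\ge0$, the sum over $J_k$ is either zero or equal, up to sign, to $S_{J_k}(I)$ for some $I\in\mathcal D_k$. With (\ref{eq:kj}), we obtain
\begin{equation}\label{eq:chain}
\sup_{a\le v\le b}|S_J([a,v))|\le2\lambda\sigma^2\ell+\sum_{k\ge0}\max_{I\in\mathcal D_k}|S_{J_k}(I)| .
\end{equation}

Apply Lemma \ref{lem:one} to $J_k$ and each $I\in\mathcal D_k$, with parameters $\lambda_k$, $\eta=1$ and $x+k+2$. Denote the resulting variables by $\xi_I$ and $\zeta_I$. Then
\[
\max_{I\in\mathcal D_k}|S_{J_k}(I)|\le2^{-k/2}\left(\lambda\sigma^2\ell+\frac{x+k+2}\lambda\right)+\Delta_k,
\]
where
\[
\Delta_k=\frac1{\lambda_k}\sum_{I\in\mathcal D_k}\xi_I+\Big(\sum_{I\in\mathcal D_k}\zeta_I^2\Big)^{1/2}.
\]
We have $\lambda_k^2\sigma_{J_k}^2|I|\le\lambda^2\sigma_J^2\ell$ and $4\cdot2^ke^{-k-2}\le1$. Therefore
\[
E\Delta_k\le\frac{2^{-k/2}}\lambda\min\{1,\lambda^2\sigma_J^2\ell\}\,e^{-x}+4\sigma\ell^{(1+\beta)/2}\,2^{-k\beta/2}.
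\]
Insert these bounds in (\ref{eq:chain}) and put $\Delta=\sum_k\Delta_k$. The lemma follows because $\sum_k2^{-k/2}<4$, $\sum_k(k+2)2^{-k/2}<16$ and $\beta>0$.

\subsection{Proof of Theorem \ref{thm:seq}}

We begin with property (b). Note that $V_{p,\theta}=2^\theta\sup_{0<u<1}|S(u)|/(pu^\theta)$. Let $\theta<1$ and $\theta\ne1/2$. Applying (\ref{eq:local}) on each range $2^{-k-1}\le u<2^{-k}$ gives
\begin{equation}\label{eq:EV}
EV_{p,\theta}\le C\sum_{k\ge0}2^{k\theta}\min\big\{2^{-k},\sqrt{\rho_\Sigma}\,2^{-k/2}\big\}\le C\omega_\theta .
\end{equation}
Indeed, the terms decrease geometrically from $k=0$ if $\theta<1/2$. If $\theta>1/2$, they decrease geometrically on both sides of $k=\log_2(1/\rho_\Sigma)$. Markov's inequality now gives (b).

For $\theta=1/2$, let $\Xi$ be the supremum in (\ref{eq:lil}) with $\epsilon/2$ in place of $\epsilon$. Then
\begin{equation}\label{eq:half}
V_{p,1/2}\le(2+\epsilon)\,\omega_{1/2}+\sqrt{2\rho_\Sigma}\;\Xi ,
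\end{equation}
and Markov's inequality applies to $\Xi$.

For $\theta=1$, we use Corollary 3.2 of \cite{Wei26}. It states that, for every $\Sigma$ and $0<a<1$, the ordered values of the $U_j$ satisfy $P(\min_kpU_{(k)}/k\le a)\le ea$. Since $V_{p,1}\le2\max_kk/(pU_{(k)})$, the number $2e/\alpha$ satisfies (b).

For property (a), write $F=\sum_{i,j}\Sigma_{ij}^2$. In the three cases, $p\,\omega_\theta$ equals
\[
\sqrt F,\qquad\sqrt{F\,L(F/p^2)},\qquad p^{2\theta-1}F^{1-\theta}.
\]
Each expression is nondecreasing in $p$ and in $F$. For the second, this holds because $L(x)$ decreases and $xL(x)$ increases on $(0,1]$. Passing to a principal submatrix increases neither $p$ nor $F$, so (a) follows.

To prove (i), consider
\[
Q=\frac1p\sum_{j=1}^p(W_j^2-1)=\int_0^\infty2t\,\{\bar W_p(t)-u(t)\}\,dt .
\]
We have $EQ^2=2\rho_\Sigma$ and $|Q|\le CV_{p,1/8}\le C(V_{p,0}V_{p,1/4})^{1/2}$. The inequality of \cite{CW01} states that a nonzero polynomial $Q$ of degree two in independent standard normal variables satisfies $P(|Q|\le a\|Q\|_2)\le C\sqrt a$ for all $a>0$, with an absolute constant. By (\ref{eq:EV}), $P(V_{p,1/4}>\sqrt{\rho_\Sigma}/a)\le Ca$. Thus, for $0<a<1$, with probability at least $1-C\sqrt a$,
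\[
V_{p,\theta}\ge V_{p,0}\ge\frac{Q^2}{CV_{p,1/4}}\ge\frac{a^3}C\sqrt{\rho_\Sigma}.
\]
Choose $a$ so that this probability exceeds $\alpha$. This proves (i).

In (ii), $S(u)/p=F_n(u)-u$, where $F_n$ is the left-continuous empirical distribution function of $n$ independent uniform variables. With probability at least $1-a$ we have $F_n(a/n)=0$, and then $V_{p,\theta}\ge(a/n)^{1-\theta}\ge a\,\omega_\theta$ for $\theta>1/2$. Take $a=(1-\alpha)/2$.

For $\theta=1/2$, the results of \cite{Jaeschke79} imply that, for each fixed $a\in(0,1)$,
\[
\frac1{\sqrt{2\log\log n}}\ \sup_{0<u\le a}\frac{\sqrt n\,|F_n(u)-u|}{\sqrt{u(1-u)}}\to1
\quad\text{in probability}.
\]
Hence $V_{p,1/2}/\omega_{1/2}\ge2\sqrt{1-a}-o_p(1)$. Letting $a\downarrow0$, and $\epsilon\downarrow0$ in (\ref{eq:half}), gives the limit $2$.

\subsection{Proof of Theorem \ref{thm:cons}}

We first record two facts about any estimator of the form (\ref{eq:est}). Let $H(t)$ be the fraction of indices $j\in I_1$ with $|Z_j|>t$, and set $H=0$ if $I_1$ is empty. Then
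\begin{equation}\label{eq:id}
\bar F_p(t)-u(t)=\frac{S_{I_0}(u(t))}p+\pi\{H(t)-u(t)\}.
\end{equation}
Since $H\le1$,
\begin{equation}\label{eq:valid}
\hat\pi_\delta\le\pi\quad\text{whenever}\quad S_{I_0}(u(t))\le p\,c_{p,\delta}\,\delta(t)\ \text{ for all }t>0 .
\end{equation}
For the second fact, fix $\tau>0$. We have $\hat\pi_\delta\ge\bar F_p(\tau)-u(\tau)-c_{p,\delta}\delta(\tau)$ and $E\{1-H(\tau)\}\le\bar\Phi(A-\tau)$. Apply (\ref{eq:local}) to the noise coordinates, whose squared correlations sum to at most $p^2\rho_\Sigma$. With (\ref{eq:id}), this gives, for $\pi>0$,
\begin{equation}\label{eq:short}
E\Big(1-\frac{\hat\pi_\delta}\pi\Big)_+\le\bar\Phi(A-\tau)+u(\tau)
+\frac{c_{p,\delta}\,\delta(\tau)+C\min\{u(\tau),\sqrt{\rho_\Sigma u(\tau)}\}}\pi .
\end{equation}

In (i), the confidence statement follows from (\ref{eq:valid}), property (a), and property (b) for the noise coordinates.

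Next, $\min\{u,\sqrt{\rho_\Sigma u}\}\le\omega_\theta u^\theta$ for $0<u\le1$. This is immediate for $\theta\le1/2$. For $\theta>1/2$, the right side is a weighted geometric mean of the two terms on the left. By (\ref{eq:mills}), for $\tau>t_\theta$ the last term of (\ref{eq:short}) is therefore at most
\[
C\alpha^{-1}e^{-\theta(\tau^2-t_\theta^2)/2}.
\]
Take $\tau=(A+t_\theta)/2$. Then $\tau\to\infty$, $A-\tau\to\infty$, and $\tau^2-t_\theta^2\ge A(A-t_\theta)/4\gg A$. All terms in (\ref{eq:short}) tend to zero, which proves (i).

For (ii), Theorem \ref{thm:seq}(i) gives $c_{p,\theta}\ge k_{1/2}\sqrt{\rho_\Sigma}$ for large $p$. Also $\bar F_p\le\bar W_p+\pi H$. On the event $\{V_{p,\theta}\le\kappa\,c_{p,\theta}\}$, therefore,
\[
\bar F_p(t)-u(t)-c_{p,\theta}\bar\Phi(t)^\theta\le\pi H(t)-(1-\kappa)\,c_{p,\theta}\bar\Phi(t)^\theta .
\]
Since $\pi\ll\sqrt{\rho_\Sigma}$, we have $t_\theta^-\to\infty$. Put $\tau=t_\theta^--1$. By (\ref{eq:mills}), $c_{p,\theta}\bar\Phi(\tau)^\theta/\pi\to\infty$. For large $p$, the right side above is negative for all $t\le\tau$. For $t>\tau$ it is at most $\pi H(\tau)$. Thus, with probability tending to one,
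\[
\hat\pi_\theta/\pi\le H(\tau)/\{1-u(\tau)\}.
\]
Consistency forces $H(\tau)\to1$ in probability. Hence $EH(\tau)=\bar\Phi(\tau-A)+\bar\Phi(\tau+A)\to1$, and so $A-\tau\to\infty$.

\subsection{Proof of Theorem \ref{thm:new}}

Apply (\ref{eq:lil}) with $\epsilon=1$ to the noise coordinates. Since $L$ is decreasing and at least one,
\[
E\sup_{0<u<1}\frac{|S_{I_0}(u)|}{p\sqrt{\rho\,uL(u)}}\le2\sqrt2+C_1 .
\]
On the range $e^{-k}\le u<e^{1-k}$, we have $S_{I_0}(u)\le\#\{j:U_j<e^{1-k}\}$ and $u\log^2(e/u)\ge k^2e^{-k}$. Hence
\[
E\sup_{0<u<1}\frac{[S_{I_0}(u)]_+}{p\,u\log^2(e/u)}\le\sum_{k\ge1}\frac e{k^2}\le5 .
\]
Take $C_0=2\sqrt2+C_1+5$. Markov's inequality and (\ref{eq:valid}) give $P(\hat\pi_{env}\le\pi)\ge1-\alpha$.

By (\ref{eq:tstar}), $\min\{u(t_*),\sqrt{\rho\,u(t_*)}\}\le\pi$. So (\ref{eq:mills}) gives, for $\tau>t_*$,
\[
\min\{u(\tau),\sqrt{\rho\,u(\tau)}\}\le\pi e^{-(\tau^2-t_*^2)/4}.
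\]
Since $\log(e/u(\tau))\le C(1+\tau)^2$, the value $\delta_{env}(\tau)$ is at most $C(1+\tau)^4$ times this minimum. Now (\ref{eq:risk}) follows from (\ref{eq:short}). The last claim follows by taking $\tau=(A+t_*)/2$, as in the previous proof.

\subsection{Proof of Theorem \ref{thm:minimax}}

The assumptions imply that $u_*=\max\{\pi_0,\pi_0^2/\rho\}\to0$. So $u(t_*)=u_*$ for large $p$, and $t_*\to\infty$.

\medskip\noindent\emph{Upper bounds.}
The function $t_*(\pi,\rho)$ is nonincreasing in $\pi$. Thus (\ref{eq:risk}) holds uniformly over $\mathcal M$, with $A_0$ in place of $A$ and with $t_*=t_*(\pi_0,\rho)$. If $A_0-t_*\to\infty$, the choices $\alpha=1/A_0$ and $\tau=(A_0+t_*)/2$ give uniform consistency. In case (ii), take $\tau=t_*+a$ for a fixed $a>0$. The maximal risk of $\hat\pi_{env}$ is then at most $\bar\Phi(x-a)+o(1)$. Let $a\downarrow0$.

\medskip\noindent\emph{Lower bounds.}
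We reduce the problem to finding one shifted coordinate among $N$, and use the standard truncated likelihood ratio argument \citep{IS03}. Suppose that $A_0-t_*\to x$, and let $N=\lfloor1/(4u_*)\rfloor$. For large $p$,
\[
\frac1{8u_*}\le N<N+1\le\frac1{2u_*}.
\]
Let $\Sigma$ be block diagonal, with $N+1$ all-ones blocks of size $\pi_0p$ followed by an identity block. The blocks fit, since $(N+1)\pi_0\le1/2$. Moreover,
\[
\rho_\Sigma=\bar\rho_\Sigma\le(N+1)\pi_0^2+1/p\le\rho .
\]

Let $P_0$ be the law of $Z$ when $\mu=0$. For $1\le k\le N$, let $P_k$ be its law when the mean is $A_0$ on block $k$ and zero elsewhere. Write $\xi_k$ for the common value of the coordinates in block $k$. The mixture $\bar P=N^{-1}\sum_{k=1}^NP_k$ satisfies, for any $\tau$,
\[
\frac{d\bar P}{dP_0}\ge\Lambda:=\frac1N\sum_{k=1}^Ne^{A_0\xi_k-A_0^2/2}\,1\{\xi_k\le\tau\}.
\]
Take $\tau=t_*-a$ with $a>0$ fixed. Under $P_0$, $E\Lambda=\Phi(\tau-A_0)\to\bar\Phi(x+a)$. The $N$ terms in the sum are independent and nonnegative. Each has mean at most one and is bounded by $e^{A_0\tau-A_0^2/2}\le e^{\tau^2/2}$. Since $u_*\le e^{-t_*^2/2}$,
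\[
\Var(\Lambda)\le N^{-1}e^{\tau^2/2}\le8e^{-(t_*^2-\tau^2)/2}\to0 .
\]
As $a$ is arbitrary, every sequence of events $B_p$ satisfies
\begin{equation}\label{eq:contig}
\bar P(B_p)\ge\bar\Phi(x)\,P_0(B_p)-o(1).
\end{equation}

If $\tilde\pi$ is valid, then $B_p=\{\tilde\pi\le0\}$ has $P_0(B_p)\ge1-\alpha$. Each $P_k$ corresponds to a member of $\mathcal M$, and under $P_k$ the loss on $B_p$ is at least one. By (\ref{eq:contig}), the maximal risk is at least $\bar\Phi(x)-o(1)$. This completes the proof of (ii).

It remains to prove necessity in (i). Suppose that $A_0-t_*\not\to\infty$. Along a subsequence, $A_0\le t_*+x$ for some fixed $x$. Increasing $A_0$ shrinks $\mathcal M$, so we may assume that $A_0=t_*+x$. Modify $P_0,P_1,\dots,P_N$ by also placing mean $A_0$ on block $N+1$. The likelihood ratio is unchanged, so (\ref{eq:contig}) still holds. All these laws now correspond to members of $\mathcal M$. The signal proportion is $\pi_0$ under $P_0$ and $2\pi_0$ under each $P_k$.

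For a uniformly consistent $\tilde\pi$, the event $B_p=\{\tilde\pi\le3\pi_0/2\}$ would satisfy $P_0(B_p)\to1$ and $\bar P(B_p)\to0$. This contradicts (\ref{eq:contig}). The same $\Sigma$ was used under all the laws, so both lower bounds apply to estimators that know $\Sigma$.

\end{document}
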